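# The uniform error of distribution function estimators based on overlapping windows of an associated sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the uniform error of the kernel estimator of the $p$-dimensional marginal distribution function of a stationary associated sequence depends on $p$. Assume a bounded density, a negligible bias, and covariances decaying faster than every power. Then, for each $p$, $\sqrt n$ times the expected uniform error converges to a constant $\kappa_p$. We prove that $\kappa_p$ has exact order $\sqrt{p\log p}$ when the covariances vanish beyond some lag, in particular under independence. Under the stated decay this order is always a lower bound and $\kappa_p=p^{1/2+o(1)}$, but no fixed power of $\log p$ gives an upper bound for all such sequences.

**Keywords:** Association, Kernel estimator, Overlapping windows, Kolmogorov distance, Gaussian process.

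## 1 Introduction and assumptions

The distribution function $\mathbf F_p$ of $p$ consecutive terms of a stationary sequence is usually estimated by sliding a window along the sample. Under association, [Cai and Roussas, 1998] treated the kernel estimator for $p=1$. The note [Azevedo and Oliveira] treats general $p$ at a fixed point and reports the same rates in every dimension. The effect of the dimension is thus left in the constants. Here we ask how large it is for the uniform error.

**Definition 1.1** A family of random variables is associated [Esary et al., 1967] if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

**Definition 1.2** Given a $p$-variate distribution function $U$ and bandwidths $h_n>0$, put $\mathbf X_{i,p}=(X_{i+1},\dots,X_{i+p})$ and
$$\hat F_{n,p}(x)=\frac1{n-p}\sum_{i=1}^{n-p}U\Big(\frac{x-\mathbf X_{i,p}}{h_n}\Big).$$

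For independent $p$-vectors, the Vapnik–Chervonenkis bound gives an expected uniform error $O(\sqrt{p/n})$ [van der Vaart and Wellner, 1996]. Overlapping windows of an independent sequence split into $p$ independent samples, which only gives $O(p/\sqrt n)$. We know of no earlier result that narrows this gap. The empirical process of the windows is used, for a fixed number of lags, to test serial independence [Delgado, 1996], and [Hong, 1998] lets the number of lags grow for pairwise statistics. Work on sliding block maxima [Zou et al., 2021] allows long windows, with a threshold that is constant along the window.

We let $n\to\infty$ first and then study the limiting constant as $p$ grows. For covariances of finite range its order is $\sqrt{p\log p}$. So overlap costs an unbounded factor compared with independent vectors, but only a factor $\sqrt{\log p}$. The logarithm comes from thresholds that are periodic along the window, and it is analogous to the one in the norm of a random Toeplitz matrix [Meckes, 2007]. Corollary 5.2 collects the results.

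**Assumptions**

- **(A1)** $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary, associated and square integrable, with marginal distribution function $F$ and density bounded by $B$.
- **(A2)** The covariances $r_j=\operatorname{Cov}(X_0,X_j)$ are $O(j^{-a})$ for some $a>4$.
- **(A2\*)** $r_j=O(j^{-a})$ for every $a$.
- **(A3)** $h_n\to0$ and $\|\mathbb E\hat F_{n,p}-\mathbf F_p\|_\infty=o(n^{-1/2})$.

Condition (A2) is the one used for the univariate empirical process in [Louhichi, 2000]. Condition (A3) holds if $U$ has a finite mean and $nh_n^2\to0$. It also holds if $\mathbf F_p$ has bounded second derivatives, $U$ is centered with finite variance, and $nh_n^4\to0$. This covers the bandwidths $n^{-1}$ and $n^{-1/3}$ of [Azevedo and Oliveira].

Let $T$ be the shift. A *point* is an element $x$ of $(-\infty,\infty]^p$, extended by $x_t=\infty$ for the other integers $t$. For points and their translates, $f_x$ is the indicator of $\{X_t\le x_t\text{ for all }t\}$ and $\mathbf F(x)=\mathbb Ef_x$. On the algebra generated by these indicators define
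$$\Gamma_b(g,g')=\sum_{j\in\mathbb Z}\operatorname{Cov}(g,g'\circ T^{bj}),\qquad b\ge1.$$
The series converges absolutely by Lemma 2.1. Since $\Gamma_b(g,g)=\lim n^{-1}\operatorname{Var}\sum_{j<n}g\circ T^{bj}$, the form is positive semidefinite, and Minkowski's inequality gives $\Gamma_1(g,g)\le b\,\Gamma_b(g,g)$.

**Definition 1.3** Let $G_b$ be the centered linear Gaussian process with covariance $\Gamma_b$. Put $\kappa_p=\mathbb E\sup_x|G_1(f_x)|$, understood as the supremum of the expected maxima over finite sets of points.

We use Sudakov's minoration, Dudley's entropy bound and Gaussian concentration [Ledoux and Talagrand, 1991]. We also use the following comparison. If centered Gaussian vectors indexed by a finite set $V$ satisfy $\mathbb E(Z_v-Z_{v'})^2\le\mathbb E(Z'_v-Z'_{v'})^2+\gamma^2$, then
$$\mathbb E\max Z\le\mathbb E\max Z'+C\gamma\sqrt{\log|V|}.\tag{1}$$
This is the Sudakov–Fernique inequality, applied after adding independent noise to $Z'$. Unless stated otherwise, constants may depend on the law of the sequence but not on $p$.

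## 2 Convergence of the uniform error

In this section we control some covariances and identify $\kappa_p$ as the limit of the normalized error. The arguments are standard. They rest on Newman's inequality ([Newman, 1980], [Bulinski and Shashkin, 2007]): if $\xi$ is associated and square integrable, and $g,g'$ have Lipschitz constants $L_k,L'_k$ in coordinate $k$, then
$$|\operatorname{Cov}(g(\xi),g'(\xi))|\le\sum_{k,l}L_kL'_l\operatorname{Cov}(\xi_k,\xi_l).\tag{2}$$

**Lemma 2.1** Assume (A1) and (A2).

(i) If $g$ and $g'$ are bounded by 1 and are functions of finitely many indicators $1_{\{X_{s_k}\le u_k\}}$ and $1_{\{X_{t_l}\le u'_l\}}$ respectively, then $|\operatorname{Cov}(g,g')|\le C\sum_{k,l}r_{|s_k-t_l|}^{1/3}$.

(ii) For points $x,y$ and $|j|\ge2p$, $\;0\le\operatorname{Cov}(f_x,f_y\circ T^j)\le C(p^4|j|^{-a})^{1/3}$.

(iii) For $g=f_x-f_y$, $\;\sum_j|\operatorname{Cov}(g,g\circ T^j)|\le Cp\,(\mathbb E|g|)^{1/4}$.

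**Proof:** Replace each indicator by a $1/w$-Lipschitz function that differs from it on an interval of length $w$. By (2), the covariance in (ii) is at most $4Bpw+Cp^2w^{-2}|j|^{-a}$. Optimizing $w$ proves (ii).

For two single indicators the same argument gives the known bound $Cr_j^{1/3}$. Applying (2) to the indicators and to the multilinear extensions of $g,g'$ then gives (i).

In (iii), bound the terms by $\delta=\mathbb E|g|$ for $|j|\le2p\delta^{-3/4}$, and by $C(p/|j|)^{4/3}$ otherwise. ∎

Taking $y\equiv\infty$ in (iii) shows that the asymptotic standard deviation at any single point is $O(\sqrt p)$.

Let $\mathcal X_l$ be the set of the $2^{pl}$ points whose coordinates are $\infty$ or $F^{-1}(k2^{-l})$, $1\le k<2^l$. Let $x^{(l)}$ be $x$ rounded up to $\mathcal X_l$, so that $\mathbb E|f_x-f_{x^{(l)}}|\le p2^{-l}$. Chaining along these grids with (iii) gives
$$\kappa_p\le\mathbb E\max_{x\in\mathcal X_l}|G_1(f_x)|+C\sum_{k\ge l}\sqrt p\,(p2^{-k})^{1/8}\sqrt{pk}<\infty.\tag{3}$$

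**Theorem 2.2** Under (A1), (A2) and (A3), for each $p$,
$$\liminf_{n\to\infty}\sqrt n\,\mathbb E\|\hat F_{n,p}-\mathbf F_p\|_\infty\ge\kappa_p .$$
If (A2\*) also holds, the limit exists and equals $\kappa_p$.

**Proof:** In this proof constants may depend on $p$. Let $\alpha_n(x)=(n-p)^{-1/2}\sum_{i=1}^{n-p}(f_x\circ T^i-\mathbf F(x))$. Then
$$\sqrt{n-p}\,(\hat F_{n,p}-\mathbb E\hat F_{n,p})(x)=\int\alpha_n(x-h_ns)\,dU(s).\tag{4}$$
By Lemma 2.1(iii), (4) differs from $\alpha_n(x)$ by a term tending to 0 in $L^2$. A stationary associated sequence of random vectors with summable covariances satisfies the central limit theorem [Burton et al., 1986]. So the finite dimensional distributions of $\alpha_n$ converge to those of $G_1(f_x)$, with bounded second moments. This proves the lower bound.

Assume (A2\*). By (4) it suffices to bound $\mathbb E\|\alpha_n\|_\infty$. Let $g=f_x-f_y$, $\delta=\mathbb E|g|$ and $g_t=g\circ T^t-\mathbb Eg$. Split a product $g_{t_1}\cdots g_{t_d}$, $t_1\le\dots\le t_d$, at its largest gap $j$, as in [Doukhan and Louhichi, 1999]. The covariance of the two parts is at most
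$$C\min(\delta,(1+j)^{-2d})\le C\delta^{1/2}(1+j)^{-d}.$$
Hence the sums $A_d=\sum_{1\le t_1\le\dots\le t_d\le n}|\mathbb Eg_{t_1}\cdots g_{t_d}|$ satisfy $A_d\le Cn\delta^{1/2}+C\sum_{k=2}^{d-2}A_kA_{d-k}$. Induction gives, for even $d$,
$$\|\alpha_n(x)-\alpha_n(y)\|_{L^d}\le C(\delta^{1/4}+n^{1/d-1/2}).$$
Take $d=8p$ and chain from level $l$ to the level $k$ with $2^k\asymp n$. Between neighboring points of the last grid use monotonicity. This yields
$$\mathbb E\sup_x|\alpha_n(x)-\alpha_n(x^{(l)})|\le C(2^{-l/8}+n^{-1/4}).$$
Let $n\to\infty$ and then $l\to\infty$. ∎

## 3 The lower bound

We first approximate the probability that a high level is not exceeded on a union of intervals. We then apply this to periodic unions with many different periods.

Fix $\delta>0$ with $(1-3\delta)(a-1)>3$. Put $M=\lfloor p^\delta\rfloor$, $\ell=\lceil p^{1-2\delta}\rceil$ and $L=\lceil p^{1-3\delta}\rceil$. Choose $u$ so that $\mathbb P(\max_{1\le t\le\ell}X_t\le u)=e^{-\ell/p}$.

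**Lemma 3.1** Assume (A1) and (A2). As $p\to\infty$,
$$\mathbb P(\max_{t\in I}X_t\le u)=e^{-|I|/p}+o(1),$$
uniformly over unions $I$ of at most $2M$ intervals with $|I|\le2p$.

**Proof:** Cover $I$ by at most $|I|/\ell+2M$ intervals of length $\ell$. Since $M\ell=o(p)$, association gives the lower bound.

The set $I$ also contains $k\ge|I|/\ell-2M$ disjoint intervals of length $\ell$. Remove the last $L$ sites of each. By stationarity, $s\mapsto\mathbb P(\max_{1\le t\le s}X_t>u)$ has nonincreasing increments. So each shortened interval contains an exceedance with probability at least $(1-L/\ell)(1-e^{-\ell/p})\sim\ell/p$. Majorize the indicators by Lipschitz functions as in Lemma 2.1, and apply (2) to one interval at a time:
$$\mathbb P(\max_IX_t\le u)\le\Big(1-(1+o(1))\frac\ell p+B\ell w\Big)^k+Cpw^{-2}L^{1-a}.$$
As $p^3L^{1-a}\to0$, we may choose $w=o(1/p)$ so that the last term tends to 0. ∎

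**Theorem 3.2** Under (A1) and (A2), $\kappa_p\ge c\sqrt{p\log p}$ for all large $p$, where $c>0$ depends only on $a$.

**Proof:** For $k\le M$ let $E_k$ be the set of $s\in[0,1)$ for which the fractional part of $ks$ is less than $1/2$. Let $x^k$ have coordinate $u$ where $(t-1)/p\in E_k$, and $\infty$ elsewhere.

By Lemma 2.1(ii), the lags $|j|\ge2p$ contribute $O(p^{(7-a)/3})=o(p)$ to $\Gamma_1$. Apply Lemma 3.1 to the other lags. Since $|E_k|=1/2$ and $M=o(p)$, uniformly in $k,l\le M$,
$$p^{-1}\Gamma_1(f_{x^k},f_{x^l})=e^{-1}\sum_{d\ge1}\frac1{d!}\int|E_k\cap(E_l+t)|^d\,dt+o(1).$$
The $d$-th integral is the $L^2(\mathbb R^{d-1})$ inner product of the functions $z\mapsto\int1_E(s)\prod_{i<d}1_E(s+z_i)\,ds$ for $E=E_k$ and $E=E_l$. So each term is a positive semidefinite kernel. Keeping only $d=2$, and writing $\Psi_k(z)=|E_k\cap(E_k+z)|$,
$$p^{-1}\,\mathbb E\big(G_1(f_{x^k})-G_1(f_{x^l})\big)^2\ge(2e)^{-1}\|\Psi_k-\Psi_l\|_2^2-o(1).$$

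Let $k<l$. At frequency $k$, the Fourier transform $\hat\Psi_k=|\hat1_{E_k}|^2$ equals $\pi^{-2}$. That of $\Psi_l$ vanishes, because $E_l$ has period $1/l$ on the circle. Both functions are supported in $[-1,1]$, so $\|\Psi_k-\Psi_l\|_2^2\ge\pi^{-4}/2$. Sudakov's minoration gives $\kappa_p\ge c\sqrt{p\log M}$. ∎

## 4 The upper bound

The plan is to replace $\Gamma_b$, up to a bounded error, by the exponential covariance of a Poisson model. Expanding the exponential produces shift invariant Gaussian tensors of all orders, so we begin with these.

Norms of Gaussian tensors with independent entries were bounded in [Boedihardjo, 2024] and, sharply for each fixed order, in [Dai and Wang, 2026]. We need polynomial dependence on the order and vector valued coordinates. The decomposition by size used below is in the spirit of [Latała, 2005].

Let $S$ be an orthogonal operator on a real Hilbert space with $S^N=I$, $N\ge3$. Write $v=\sum_{\xi\in\mathbb Z_N}v^\xi$ for the decomposition into complex eigenspaces. For a probability vector $\rho$ on $\mathbb Z_N$, let $Z_\rho$ be the centered linear Gaussian process with $\mathbb EZ_\rho(v)^2=\sum_\xi\rho(\xi)\|v^\xi\|^2$.

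**Lemma 4.1** Let $V$ be a finite set in the ball of radius $L$, with $\mathbb E\max_VZ_\rho\le W$ for every $\rho$. For $d\ge1$, the centered Gaussian process $Y_d$ with covariance $N^{-1}\sum_{j\in\mathbb Z_N}\langle v,S^jv'\rangle^d$ satisfies
$$\mathbb E\max_V|Y_d|\le C\,d\,L^{d-1}(W+L)\sqrt{\log N},$$
with $C$ absolute.

**Proof:** By scaling, take $L=1$. We may write $Y_d(v)=Z(\Phi(v))$, where $Z$ is isonormal on the complex tensor power, viewed as a real space, and
$$\Phi(v)=\sum_{\xi_1+\dots+\xi_d=0}v^{\xi_1}\otimes\dots\otimes v^{\xi_d}.$$
The summands are orthogonal.

Round $\|v^\xi\|^2$ up to a positive multiple $\beta(\xi)$ of $1/(dN)$. Then $\sum\beta\le1+1/d$. For $0\le k\le\lceil\log_2N\rceil$, let $D_k$ consist of the $\min(2^k,N)$ frequencies with largest $\beta$, and put $D_{-1}=\emptyset$. Let $\Omega_k$ be the set of zero sum tuples in $D_k^d\setminus D_{k-1}^d$, and let $\Phi_k(v)$ be the corresponding part of $\Phi(v)$.

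Call the ordered list $D_k$, together with the values of $\beta$ on it, the *$k$-type* of $v$. There are at most $(dN^2)^{2^k}$ such types. The $k$-type determines
$$\rho_k(\xi)=\sum_{\Omega_k,\ \xi_1=\xi}\ \prod_{i\ge2}\beta(\xi_i),\qquad\mu_k=\sum_\xi\rho_k(\xi),\qquad\sigma_k^2=\sum_{\Omega_k}\prod_{i\ge1}\beta(\xi_i).$$
If $v,v'$ have the same $k$-type, changing one factor at a time gives
$$\|\Phi_k(v)-\Phi_k(v')\|^2\le d^2\sum_\xi\rho_k(\xi)\|(v-v')^\xi\|^2 .$$
By (1), the expected maximum of $\pm Z(\Phi_k(v))$ over one type is at most $dW\sqrt{\mu_k}$. Also $\|\Phi_k(v)\|\le\sigma_k$. Gaussian concentration and a union bound over $k$ and the types show that, with probability at least $1-e^{-u^2/2}$, all $v\in V$ satisfy
$$|Y_d(v)|\le dW\sum_k\sqrt{\mu_k}+\big(u+C\sqrt{\log(dN)}\big)\sum_k2^{k/2}\sigma_k .$$

It remains to bound the two sums for each $v$. Since $\xi_2,\dots,\xi_d$ determine $\xi_1$ and $k$, we have $\sum\mu_k=(\sum\beta)^{d-1}\le e$. Thus $\sum\sqrt{\mu_k}\le C\sqrt{\log N}$.

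Next, let $\pi(\xi)=\sum_{\xi_2+\dots+\xi_d=-\xi}\prod_{i\ge2}\beta(\xi_i)$, which has total mass at most $e$. Let $\beta_k^*$ be the maximum of $\beta$ on $D_k\setminus D_{k-1}$. Every tuple in $\Omega_k$ has a coordinate in this set, so $\sigma_k^2\le d\,\beta_k^*\,\pi(D_k\setminus D_{k-1})$. The ordering gives $\sum2^k\beta_k^*\le C\sum\beta$. By Cauchy–Schwarz, $\sum2^{k/2}\sigma_k\le C\sqrt d$. Integrating over $u$ finishes the proof. ∎

**Blocks.** For the rest of this section assume (A1) and (A2), let $p$ be large, and let the integer $m$ satisfy
$$1\le m\le p,\qquad\sum_{j>m}r_j^{1/3}\le p^{-12}.\tag{5}$$
Constants will not depend on $m$. Put $b=2m$, $P=\lceil p/b\rceil$, $N=2P+1$, $S=T^b$ and $\varepsilon=p^{-9}$. Block $i$ consists of the sites $(i-1)b<t\le ib$.

Call two functions *separated* if the sites they involve are more than $m$ apart. This is the case for nonadjacent blocks, and also for a half block and the block adjacent to its other half. By Lemma 2.1(i):

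**(I)** Let $g,g'$ be bounded by 1 and involve at most $2p$ indicators each. The sum of $|\operatorname{Cov}(g,g'\circ S^j)|$, over the $j$ for which these two functions are separated, is at most $\varepsilon$.

In particular, for at most $2p$ such indicators $\chi_i$, each depending on block $i$ only,
$$\mathbb E\prod\chi_i\le\prod(\mathbb E\chi_i)^{1/2}+2p\varepsilon.\tag{6}$$
To see this, keep only the even blocks or only the odd blocks.

For a point $x$, let $\psi_i$ indicate that $X_t>x_t$ somewhere in block $i$. Put
$$\phi_i=1-\psi_i,\quad q_i=\mathbb E\psi_i,\quad\tau=\sum q_i,\quad\nu_i=\psi_i\phi_{i-1},\quad v_x=\sum\nu_i .$$
Thus $v_x$ counts runs of failing blocks, as in [O'Brien, 1987]. We use the inner product $\langle\cdot,\cdot\rangle=\Gamma_{bN}$. Modulo null vectors, $S$ acts orthogonally and $S^N=I$.

Let $\mathcal X=\mathcal X_l$ with $p^5\le2^l<2p^5$, so that $\log|\mathcal X|\le Cp\log p$. A small absolute constant $\eta>0$ will be fixed in the next proof. A point is *light* if all $q_i\le\eta$. Let $\mathcal Y$ be the set of light $x\in\mathcal X$ with $\mathbf F(x)\ge1/p$. By (6),
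$$\mathbf F(x)\le2e^{-\tau/2},\qquad x\in\mathcal Y.\tag{7}$$

**Lemma 4.2** For $x,y\in\mathcal Y$ put
$$K(x,y)=\mathbf F(x)\mathbf F(y)\sum_{|j|\le P}\big(e^{\langle v_x,S^jv_y\rangle}-1\big).$$
Then $|\Gamma_b(f_x,f_y)-K(x,y)|\le C$, and $\|v_x\|^2\le-\log\mathbf F(x)+(1+\tau)/10$.

**Proof:** Fix $|j|\le P$, and for now let $y$ denote the translate by $j$ blocks. Let $z=x\wedge y$. Primes refer to $y$ and double primes to $z$. Put
$$\bar q_i=p^{-1}+\sum_k2^{-|i-k|}q_k\le4\eta,\qquad Q_i=\bar q_i+\bar q'_i,\qquad\delta_j=\sum_{-P<i\le2P}\bar q_i\bar q'_i .$$
Note that $\bar q_{i-k}\le2^{|k|}\bar q_i$. We claim that, for small $\eta$ and an absolute constant $C_0$,
$$\Big|\log\frac{\mathbf F(z)}{\mathbf F(x)\mathbf F(y)}-\langle v_x,v_y\rangle\Big|\le C_0\delta_j.\tag{8}$$
All constants in Steps 1 and 2 are absolute.

*Step 1: the inner product.* Checking the four values of $(\psi_{i-1},\psi'_{i-1})$ gives
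$$\nu_i+\nu'_i-\nu''_i=\nu_i\nu'_i+\psi_{i-1}\nu'_i+\psi'_{i-1}\nu_i .$$
Moreover $0\le(\psi_{i-1}-\nu_{i-1})\nu'_i\le\psi_{i-2}\psi'_i$, and symmetrically. So by (I),
$$\mathbb E(v_x+v_y-v_z)=\sum_{|i-k|\le1}\mathbb E\nu_i\nu'_k+O(\delta_j).$$
For $|i-k|=2$ we have $\mathbb E\nu_i\nu'_k\le q_iq'_k+\varepsilon$, and for $|i-k|>2$ the variables are separated. Also $\langle v_x,v_y\rangle=\operatorname{Cov}(v_x,v_y)+O(p^2\varepsilon)$, by (I). Since $\delta_j\ge p^{-2}$, we obtain
$$\langle v_x,v_y\rangle=\mathbb E(v_x+v_y-v_z)+O(\delta_j).\tag{9}$$

*Step 2: the logarithm.* We use a recursion of the kind behind the Lovász local lemma, see [Scott and Sokal, 2005]. For any of $x,y,z$ let $H_i=\mathbb E\prod_{k\le i}\phi_k$ and $\lambda_i=1-H_i/H_{i-1}$. Association gives $H_i\ge p^{-2}$ and $\lambda_i\le q''_i\le2\eta$. Put
$$w_{il}=\mathbb E\psi_i\cdots\psi_{i-l+1},\qquad\Pi_{il}=\frac{H_{i-l-1}}{H_{i-1}}=\prod_{k=1}^l(1-\lambda_{i-k})^{-1}\le\min(2^l,p^2).$$
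Repeated substitution of $\phi=1-\psi$ gives an identity with at most $2p$ nonzero terms:
$$\psi_i\prod_{k<i}\phi_k=\sum_{l\ge1}(-1)^{l-1}\psi_i\cdots\psi_{i-l+1}\prod_{k<i-l}\phi_k .$$
Take expectations, use (I), and subtract $\mathbb E\nu_i=w_{i1}-w_{i2}$:
$$\lambda_i-\mathbb E\nu_i=\sum_l(-1)^{l-1}w_{il}\big(\Pi_{il}-1_{\{l\le2\}}\big)+O(p^3\varepsilon).\tag{10}$$

Let $\Delta$ denote the value at $z$ minus the value at $x$, and let $n_l=\lfloor(l-1)/2\rfloor$. We need three estimates.

- For $l\le2$, we have $0\le\Delta w_{il}\le2\bar q'_i$ and $0\le\Pi_{il}-1\le CQ_i$.
- For all $l$, keeping alternate blocks gives $w''_{il}\le Q_i(2\eta)^{n_l}+O(p\varepsilon)$.
- For $l\ge3$, we have $0\le\Delta w_{il}\le2\cdot4^l(2\eta)^{n_l-1}\bar q'_iQ_i+O(p^2\varepsilon)$.

For the last one, note that $\Delta w_{il}\le\sum_k\mathbb E[\psi'_k\prod_{k'\ne k}\psi''_{k'}]$, with indices in $(i-l,i]$. Bound $\psi'_k$ by the sum of the failure indicators of its two half blocks. For either half, $n_l\ge1$ of the other blocks can be chosen separated from it and from each other. Bound one of their probabilities by $2^lQ_i$ and the rest by $2\eta$.

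We now prove $|\Delta\lambda_i|\le3\bar q'_i$ by induction on $i$. It is trivial to the left of both windows. If it holds before $i$, then
$$|\Delta\Pi_{il}|\le2^{l+1}\sum_{k=1}^l|\Delta\lambda_{i-k}|\le C4^l\bar q'_i .$$
Insert these estimates in (10). The series converge geometrically for $\eta\le10^{-3}$. Using $\Pi_{il}\le p^2$, the remainders add up to $O(p^5\varepsilon)=O(\bar q'_iQ_i)$. Hence
$$|\Delta(\lambda_i-\mathbb E\nu_i)|\le C\bar q'_iQ_i .$$
Since $|\Delta\mathbb E\nu_i|\le2\bar q'_i$ and $Q_i\le8\eta$, the induction closes for small $\eta$.

It follows that $\vartheta_i=-\log(1-\lambda_i)-\mathbb E\nu_i$ satisfies $|\vartheta_i(z)-\vartheta_i(x)|\le C\bar q'_iQ_i$. The case $x\equiv\infty$ gives $|\vartheta_i(y)|\le C(\bar q'_i)^2$. So, when $\bar q'_i\le\bar q_i$,
$$|\vartheta_i(z)-\vartheta_i(x)-\vartheta_i(y)|\le C\bar q_i\bar q'_i .$$
Exchanging $x$ and $y$ covers the other case. Since $\sum_i\vartheta_i(x)=-\log\mathbf F(x)-\mathbb Ev_x$, this and (9) prove (8).

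*Step 3: summing over lags.* We have
$$\delta_j\le12\eta\,(1+\min(\tau,\tau')),\qquad\sum_{|j|\le P}\delta_j\le9(1+\tau)(1+\tau').$$
Fix $\eta$ so that also $12C_0\eta\le1/10$. Then (8) with $y=x$ and $j=0$ gives the bound on $\|v_x\|^2$. In general, $\mathbf F(z)\le\sqrt{\mathbf F(x)\mathbf F(y)}$, (7) and (8) give
$$\big|\mathbf F(z)-\mathbf F(x)\mathbf F(y)e^{\langle v_x,v_y\rangle}\big|\le\mathbf F(z)\,C_0\delta_je^{C_0\delta_j}\le C\delta_je^{-(\tau+\tau')/5}.$$
The sum over $|j|\le P$ is bounded. The remaining lags contribute at most $\varepsilon$ to $\Gamma_b$. ∎

The next lemma reduces all points to light ones.

**Lemma 4.3** Every $f_x$, $x\in\mathcal X$, lies within $\Gamma_b$-distance $C$ of the absolutely convex hull of $\{f_y:y\in\mathcal Y\}$.

**Proof:** Let $D$ be the largest of these distances. If $\mathbf F(x)<1/p$, then $\Gamma_b(f_x,f_x)\le N/p+\varepsilon\le C$. It remains to consider $x$ with $q_{i_0}>\eta$ for some $i_0$.

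Call block $i$ *thin* if $q_i\le\eta'=\eta^2/100$. List the thin blocks as $\dots<i^-_2<i^-_1<i_0<i^+_1<i^+_2<\cdots$. As before,
$$\prod_{l\ge1}\phi_{i^+_l}=\sum_{l\ge1}(-1)^{l-1}\psi_{i^+_1}\cdots\psi_{i^+_{l-1}}\prod_{k>l}\phi_{i^+_k},$$
and similarly on the left. Therefore
$$f_x=\sum_{k,l\ge1}(-1)^{k+l}g_{kl}f_{x^{kl}} .$$
Here $x^{kl}\in\mathcal X$ is $x$ with the thresholds in the blocks $i^-_k,\dots,i^+_l$ set to $\infty$. The function $g_{kl}$ is the product over $i^-_k<i<i^+_l$ of $\psi_i$ for thin blocks and $\phi_i$ for the others. At most $p^2$ terms are nonzero.

Let $\mu_{kl}=\mathbb Eg_{kl}$. Then $\mu_{11}\le1-\eta$, and (6) gives $\mu_{kl}\le(\eta/10)^{k+l-2}+2p\varepsilon$. So $\sum\mu_{kl}\le1-\eta/2$.

Fix a nonzero term, drop its indices, and put $e=(g-\mu)f$, where $f=f_{x^{kl}}$. Let $\ell\ge k+l-1$ be the number of blocks in $g$, let $J=[i^-_k,i^+_l]$, and let $\theta=(1-\eta')^{1/2}$. Each factor of $g$ has mean at most $\theta^2$, so $\mu\le\theta^\ell+2p\varepsilon$. We claim that
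$$\Gamma_b(e,e)\le C\ell\theta^\ell+Cp^3\varepsilon.\tag{11}$$

Each lag $|j|\le\ell$ contributes at most $\mathbb Ee^2\le\mu$. The lags $|j|>P$ contribute at most $\varepsilon$ in total. Also $|\mathbb Ee|\le\varepsilon$.

Let $\ell<|j|\le P$. Then $g\circ S^j$ involves no block of $J$. If the factors of $f\circ S^j$ belonging to $J$ are deleted from $e\cdot(e\circ S^j)$, what remains is $g-\mu$ times a function separated from it. Its expectation is at most $\varepsilon$ in absolute value. Consequently
$$|\mathbb E[e\cdot(e\circ S^j)]|\le\varepsilon+\sum_{i\in J}\mathbb E\big[(g+\mu)f\cdot(\psi'_{i-j}\circ S^j)\big],$$
where primes now refer to $x^{kl}$. Discard the blocks $i-1,i,i+1$ from $g$ and $f$, and apply (I) and (6). The $i$-th term is then at most $Cq'_{i-j}\theta^\ell e^{-\tau'/2}+Cp\varepsilon$. Summing over $i$ and $j$ proves (11), because $\tau'e^{-\tau'/2}$ is bounded.

The square roots of the bounds (11) have a bounded sum over $k,l$. So $f_x$ is within distance $C$ of $\sum(-1)^{k+l}\mu_{kl}f_{x^{kl}}$. This gives $D\le C+(1-\eta/2)D$, hence $D\le C$. ∎

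We now verify the hypothesis of Lemma 4.1.

**Lemma 4.4** For $s\ge1$ and every $\rho$,
$$\mathbb E\max\{Z_\rho(v_x):x\in\mathcal Y,\ \tau\le4s\}\le Cs\sqrt{b\log b}.$$

**Proof:** For $g=\nu_i(x)-\nu_i(y)$, Fourier inversion and (I) give
$$\|g^\xi\|^2\le N^{-1}\sum_{j\in\mathbb Z}|\operatorname{Cov}(g,g\circ S^j)|\le(5\mathbb Eg^2+\varepsilon)/N .$$
The same bound therefore holds for $\mathbb EZ_\rho(g)^2$.

For $k\ge0$ let $u=2^k/P$, and let $M_{ik}\ge0$ be the maximum of $Z_\rho(\nu_i(x))$ over the $x\in\mathcal X$ with $q_i\le u$. These functions $\nu_i(x)$ have $L^2$ norm at most $\sqrt u$. They all vanish outside one event $E$ of probability at most $bu$.

For each of the $2b$ sites involved, cut the measure $\mathbb P(\{X_t\in\cdot\}\cap E)$ into intervals of mass at most $\delta^2/(2b)$. This shows that the $L^2$ covering number at radius $\delta\le\sqrt u$ is at most $(3b^2u/\delta^2)^{2b}$. Dudley's bound, (1) and Gaussian concentration give
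$$\|M_{ik}\|_{L^4}\le C\sqrt{ub\log b/N}\le C2^{k/2}P^{-1}\sqrt{b\log b}.$$
The term $\varepsilon$ is absorbed here because $\varepsilon\log|\mathcal X|\le u$.

Given $x$, assign to each block $1\le i\le P$ the least $k\ge0$ with $q_i\le2^k/P$. At most $8sP2^{-k}$ blocks receive the value $k$. By Hölder's inequality,
$$Z_\rho(v_x)\le\sum_{k\ge0}(8sP2^{-k})^{3/4}\Big(\sum_{i=1}^PM_{ik}^4\Big)^{1/4}.$$
The right side does not depend on $x$, and its expectation is at most $Cs\sqrt{b\log b}\,\sum_k2^{-k/4}$. ∎

**Theorem 4.5** Assume (A1) and (A2). There is a constant $C$ such that, for all $p\ge2$ and all $m$ satisfying (5),
$$\kappa_p\le C\sqrt{m\log(2m)\;p\log p}.$$

**Proof:** By (3) we may assume that $p$ is large. With independent processes $Y_d$ as in Lemma 4.1, the process
$$Y(x)=\mathbf F(x)\sqrt N\sum_{d\ge1}\frac{Y_d(v_x)}{\sqrt{d!}}$$
has covariance $K$. For an integer $s\ge1$, consider the $x\in\mathcal Y$ with $e^{-s}<\mathbf F(x)\le e^{1-s}$. By (7) and Lemma 4.2, they satisfy $\tau\le4s$ and $\|v_x\|^2\le L^2:=3s/2$. By Cauchy–Schwarz,
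$$\sum_d\frac{dL^d}{\sqrt{d!}}\le C\Big(\sum_d\frac{d^4L^{2d}}{d!}\Big)^{1/2}\le Cs^2e^{3s/4}.$$
Lemmas 4.1 and 4.4 bound the expected maximum of $|Y|$ over these points by $Cs^3e^{-s/4}\sqrt{Nb\log b\,\log N}$. Summing over $s$ and using $Nb\le8p$,
$$\mathbb E\max_{\mathcal Y}|Y|\le C\sqrt{p\log b\,\log p}.$$

By Lemma 4.2 and (1), the same bound holds for $G_b(f_x)$ on $\mathcal Y$. Absolute values cost only a factor 2, since $\mathcal Y$ contains $x\equiv\infty$, where the process vanishes. By Lemma 4.3, passing from $\mathcal Y$ to $\mathcal X$ adds at most $C\sqrt{\log|\mathcal X|}\le C\sqrt{p\log p}$. Since $\Gamma_1\le b\Gamma_b$ as quadratic forms, passing from $G_b$ to $G_1$ costs a factor $C\sqrt b$. Finally, the series in (3) is at most $C\sqrt{p\log p}$ for our choice of $l$. ∎

## 5 The behavior of the error as the dimension grows

Before collecting the results, we show that some dependence on $m$ in Theorem 4.5 is unavoidable. The construction uses the local decoding rule of Reed–Muller codes. The link between such codes and large Gaussian suprema is due to [Briët et al., 2017].

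**Theorem 5.1** For each integer $d\ge2$ there is a sequence satisfying (A1) and (A2\*) such that $\kappa_p\ge c\sqrt p\,(\log p)^{d/4}$ for infinitely many $p$.

**Proof:** Let $M$ be a large integer depending on $d$. For $k\ge d$ put $p_k=M^{k^2}$ and $D_k=\binom kd$. For each $d$-element set $\beta\subset\{0,\dots,k-1\}$ let
$$C_\beta=\Big\{\sum_{i\in\beta'}M^i:\beta'\subset\beta\Big\}.$$
Take a Poisson process on the triples $(k,\beta,t)$, $t\in\mathbb Z$, whose intensity $\mu$ gives mass $1/(p_kD_k)$ to each triple. A triple *covers* the sites of $t+C_\beta$. Let $K_t$ be the largest $k$ among the triples present that cover $t$, or 0 if there is none. Put $X_t=K_t+V_t$, where the $V_t$ are independent, uniform on $(0,1)$, and independent of the Poisson process.

The $X_t$ are increasing functions of independent variables, so they are associated. Their density is at most 1. The events that two sets $A,A'$ contain no Poisson point have covariance at most $\mu(A\cap A')$. Hence, for $j\ge1$,
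$$r_j\le2^d\sum_{k:\,M^k>j}k^2/p_k,$$
and (A2\*) holds.

Fix a large $k$ and write $p=p_k$, $D=D_k$. For $I\subset\{1,\dots,p\}$, let $x^I$ equal $k$ on $I$ and $\infty$ elsewhere. Then $f_{x^I}$ indicates that there is no Poisson point in $A_I$, the set of triples with first entry at least $k$ that cover a site of $I$. Let $n_\beta(I)$ be the number of $t$ for which $t+C_\beta$ meets $I$. Then
$$\mathbf F(x^I)=\exp\Big(-\frac1{pD}\sum_\beta n_\beta(I)+o(1)\Big),$$
$$\Gamma_1(f_{x^I},f_{x^J})=\mathbf F(x^I)\mathbf F(x^J)\sum_j\big(e^{\mu(A_I\cap(A_J+j))}-1\big).$$
As in Theorem 3.2, each power in the exponential series gives a positive semidefinite kernel. The first power is itself a sum of such kernels, one for each first entry of the triples. Keeping only the one for $k$,
$$\mathbb E\big(G_1(f_{x^I})-G_1(f_{x^J})\big)^2\ge\frac1{pD}\sum_\beta\big(\mathbf F(x^I)n_\beta(I)-\mathbf F(x^J)n_\beta(J)\big)^2.\tag{12}$$

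Given $\omega=(\omega_\beta)\in\{0,1\}^D$, we construct a set $I_\omega$. Cut the window into segments of length $M^k$, and write the positions in each segment with base $M$ digits $t_0,\dots,t_{k-1}$. Select the positions at which
$$\sum_\beta\omega_\beta\prod_{i\in\beta}t_i+Q(t_0,\dots,t_{k-1})$$
is odd. Here $Q$ is a uniformly random multilinear polynomial modulo 2 of degree less than $d$, chosen independently for each segment.

Suppose that $t_i\le M-2$ for all $i\in\beta$, so that no carries occur. The $2^d$ values modulo 2 on $t+C_\beta$ are then uniformly distributed among the binary vectors with sum $\omega_\beta$ modulo 2. Thus $t+C_\beta$ misses $I_\omega$ with probability $\gamma(1-\omega_\beta)$, where $\gamma=2^{1-2^d}$.

Changing one segment changes $n_\beta$ by at most $2M^k$. By the bounded differences inequality, $n_\beta$ deviates from its mean by more than $p/M$ with probability at most $2\exp(-p/(2M^{k+2}))=o(1/D)$. We can therefore fix $I_\omega$ so that, for all $\beta$,
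$$n_\beta(I_\omega)/p=1-\gamma+\gamma\omega_\beta+O(d/M).$$

By the Varshamov–Gilbert argument there are $e^{cD}$ vectors $\omega$ of weight $\lfloor D/2\rfloor$ with mutual Hamming distances at least $D/8$. For these, $\mathbf F(x^{I_\omega})=e^{-1+\gamma/2}+O(d/M)$. If $M$ is large enough, (12) is then at least $p\gamma^2/128$ for any two of them. Sudakov's minoration gives $\kappa_p\ge c\sqrt{pD}$, and $D\asymp k^d\asymp(\log p)^{d/2}$. ∎

**Corollary 5.2** Assume (A1) and (A2\*), and assume (A3) for each $p$. Then
$$\kappa_p=\lim_{n\to\infty}\sqrt n\,\mathbb E\|\hat F_{n,p}-\mathbf F_p\|_\infty,$$
and the following hold as $p\to\infty$.

(i) If $r_j=0$ for all large $j$, then $\kappa_p\asymp\sqrt{p\log p}$. This includes independent sequences and finite moving averages of independent variables with nonnegative coefficients.

(ii) If $r_j$ decays geometrically, then $c\sqrt{p\log p}\le\kappa_p\le C\sqrt p\,\log p\,\sqrt{\log\log p}$.

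(iii) In all cases $c\sqrt{p\log p}\le\kappa_p\le p^{1/2+o(1)}$. There is no $A$ such that $\kappa_p=O(\sqrt p\,\log^Ap)$ for all sequences satisfying these assumptions.

**Proof:** Combine Theorems 2.2, 3.2, 4.5 and 5.1. Condition (5) holds with $m$ constant in (i), with $m=O(\log p)$ in (ii), and with $m=p^{o(1)}$ in (iii). ∎

We have not determined the exact power of the logarithm in (ii), and the results give no bound for the case where $p$ grows with $n$.

## References

[Azevedo and Oliveira] C. Azevedo and P. E. Oliveira. Note on kernel estimation of the $p$-dimensional marginal distribution function of a stationary associated sequence.

[Boedihardjo, 2024] M. T. Boedihardjo. Injective norm of random tensors with independent entries. arXiv:2412.21193.

[Briët et al., 2017] J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *Proc. ITCS*.

[Bulinski and Shashkin, 2007] A. Bulinski and A. Shashkin. *Limit Theorems for Associated Random Fields and Related Systems*. World Scientific.

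[Burton et al., 1986] R. Burton, A. Dabrowski and H. Dehling. An invariance principle for weakly associated random vectors. *Stochastic Process. Appl.* 23.

[Cai and Roussas, 1998] Z. Cai and G. Roussas. Efficient estimation of a distribution function under quadrant dependence. *Scand. J. Statist.* 25.

[Dai and Wang, 2026] G. Dai and K. Wang. Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813.

[Delgado, 1996] M. Delgado. Testing serial independence using the sample distribution function. *J. Time Ser. Anal.* 17.

[Doukhan and Louhichi, 1999] P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84.

[Esary et al., 1967] J. Esary, F. Proschan and D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38.

[Hong, 1998] Y. Hong. Testing for pairwise serial independence via the empirical distribution function. *J. Roy. Statist. Soc. B* 60.

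[Latała, 2005] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer.

[Louhichi, 2000] S. Louhichi. Weak convergence for empirical processes of associated sequences. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

[Meckes, 2007] M. Meckes. On the spectral norm of a random Toeplitz matrix. *Electron. Commun. Probab.* 12.

[Newman, 1980] C. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.

[O'Brien, 1987] G. O'Brien. Extreme values for stationary and Markov sequences. *Ann. Probab.* 15.

[Scott and Sokal, 2005] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.

[van der Vaart and Wellner, 1996] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer.

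[Zou et al., 2021] N. Zou, S. Volgushev and A. Bücher. Multiple block sizes and overlapping blocks for multivariate time series extremes. *Ann. Statist.* 49.
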